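\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\CR}{\mathrm{CR}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{When counting is exact -- A necessary and sufficient rule for variance identification in sparse factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 3579 counting rule is a sufficient condition on the zero pattern of a loading matrix for generic identification of the idiosyncratic variances. It is not necessary. For models with an unrestricted factor covariance matrix, we find the rule that is both necessary and sufficient, for every zero pattern and any number of factors. Any $q=1,2,\ldots$ columns must have at least $3,5,7,8,9,11,12,13,14,16,\ldots$ nonzero rows, with one exception: three columns may have six nonzero rows if two of them have disjoint supports. The rule follows from an exact criterion that holds for every fixed loading matrix. We also characterize when an overfitting model can add only spurious factors, and show that the row deletion property is precisely the condition for identification at all factor covariance matrices. For uncorrelated factors, we weaken the 3579 rule and determine exactly which dense generalized lower triangular (GLT) structures are identified, for every degree of overfitting.
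\end{abstract}

\centerline{JEL classification: C18, C38}

\section{Introduction}

Factor analysis writes the covariance matrix of $m$ measurements as the sum of a matrix of rank $r$, due to the common factors, and a diagonal matrix of idiosyncratic variances. Neither the loadings nor the number of factors can be interpreted unless this decomposition is unique. This property is known as variance identification.

For loading matrices without zeros, the answer is governed by the bound $(m-r)^2\ge m+r$ of \citet{led}. \citet{sha} treated generic local identification, and \citet{btb} proved generic global identification when the inequality is strict. Sparse loading matrices form a null set, so these results do not apply to them. The usual substitute is the row deletion property of \citet{ar}. Building on \citet{sato}, \citet[Theorem~3 and Corollary~4]{fhl} showed that a generic GLT matrix has this property if and only if any $q$ columns have at least $2q+1$ nonzero rows. This \emph{3579 rule} is therefore sufficient for generic variance identification. \citet{hf} removed the GLT assumption, gave a polynomial-time test, and noted that the rule is not necessary. Further algorithms are due to \citet{kp}.

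Exact conditions are known in special cases. For correlated factors and at most one loading per row, \citet{conti} obtained the condition of three loadings per column. A related line of work concerns uncorrelated factors and competitors that share the true zero pattern. There, \citet{dgps} bound the dimension of the model and \citet{skpd} give sufficient matching criteria. As in \citet{fhl}, our competitors may have any zero pattern, which is the relevant notion when the pattern is learned from data.

We replace the sufficient rule by an exact one. The row deletion property depends only on the column space of the loading matrix, so the 3579 rule applies without change to correlated factors. In this model we characterize generic variance identification for all zero patterns (Theorem~\ref{thm:rule}), and indeed for all loading matrices (Theorem~\ref{thm:fixed}). The number of rows required of $q$ columns drops from $2q+1$ to $q+\sqrt{2q}+O(1)$. Sufficiency is in essence a parameter count, in the spirit of \citet{btb}. The main work is the converse. A parameter count can predict a second solution that does not exist, and we prove that among minimal violations this happens in exactly one configuration. In all other cases we construct a second solution that is real and has positive variances.

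Section~\ref{sec:role} fixes the notion of identification, and Section~\ref{sec:rule} states the exact rule. Overfitting models are treated in Section~\ref{sec:efa} and uncorrelated factors in Section~\ref{sec:glt}. Examples and closing remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}. All proofs are in Appendix~\ref{app}.

\section{The role of the factor covariance in identification}\label{sec:role}

Let $y_t=\Lambda f_t+\epsilon_t$, where $\Lambda$ is an $m\times r$ loading matrix. The factors $f_t$ have a positive definite covariance matrix $\Phi$. The errors $\epsilon_t$ are independent of the factors and have a positive definite diagonal covariance matrix $\Sigma_0$. Then $y_t$ has covariance matrix
\[
\Omega=\Lambda\Phi\Lambda^\top+\Sigma_0 .
\]
The basic factor model is the case $\Phi=I_r$.

\paragraph{Variance identification.} The following definition also covers competitors with too many factors.

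\begin{defn}[Property $\VI(s)$]
Let $s\ge1$ be an integer. The triple $(\Lambda,\Phi,\Sigma_0)$ satisfies $\VI(s)$ if $\rk\Lambda=r$ and the following holds. Whenever $\Omega=\beta\beta^\top+\Sigma$, where $\beta$ has rank $k\le r+s-1$ and $\Sigma$ is positive definite and diagonal, the matrix $\Sigma_0-\Sigma$ has $k-r\ge0$ positive entries and is zero otherwise.
\end{defn}

Thus $\VI(1)$ is variance identification. For $s>1$, the property says that a solution with up to $s-1$ extra factors is a rotation of $\Lambda\Phi^{1/2}$ augmented by spurious columns, each with one nonzero entry.

Let $(\Lambda,\Phi)$ range over a given parameter space. We say that $\VI(s)$ \emph{holds generically} if, outside a Lebesgue null set of that space, it holds for all $\Sigma_0$. We say that it \emph{fails with positive measure} if, for every $\Sigma_0$, it fails on a subset of positive measure.

\paragraph{Sparse loading matrices.} For a binary $m\times r$ matrix $\delta$, let $\Theta_\delta$ be the vector space of matrices that vanish wherever $\delta$ does. For a set $Q$ of columns, $p(Q)$ is the number of rows of $\delta$ that are nonzero in some column of $Q$. Since the columns of $\Lambda\in\Theta_\delta$ can be rescaled, our results on patterns are unchanged if $\Phi$ is normalized to be a correlation matrix.

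\paragraph{Row deletion and counting.} The matrix $\Lambda$ has the extended row deletion property $\RD(r,s)$ if, after any $s$ rows are removed, the remaining rows contain two disjoint bases of $\R^r$. This implies $\VI(s)$, by \citet{ar} for $s=1$ and by \citet{ts} in general. The counting rule $\CR(r,s)$ requires $p(Q)\ge2|Q|+s$ for all nonempty $Q$. It is equivalent to $\RD(r,s)$ for almost all $\Lambda\in\Theta_\delta$ \citep{fhl,hf}.

\section{Variance identification through an exact counting rule}\label{sec:rule}

\subsection{The rule for sparsity patterns}

For integers $x\ge0$, let $h(x)$ be the largest integer $d$ with $\binom d2\le x$. Define
\[
L_s(q)=q+s+\min\{q,\;h(q+s-1)\},\qquad L(q)=L_1(q).
\]
Then $L_s(q)\le 2q+s$, and $L_s$ increases by one or two at each step. For $q\ge2$, $L(q)$ is the smallest $p\ge q$ with $(p-q)^2>p+q$. The first values are as follows.
\[
\begin{array}{c|cccccccccccc}
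q&1&2&3&4&5&6&7&8&9&10&22&100\\\hline
2q+1&3&5&7&9&11&13&15&17&19&21&45&201\\
L(q)&3&5&7&8&9&11&12&13&14&16&30&115
\end{array}
\]

\begin{defn}[Exact counting rule]
A binary matrix $\delta$ satisfies the exact counting rule if every nonempty set $Q$ of columns has one of the following properties:
\begin{itemize}
\item[(i)] $p(Q)\ge L(|Q|)$;
\item[(ii)] $|Q|=3$, $p(Q)=6$, and two columns in $Q$ have disjoint supports.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:rule}
Let $\delta$ be any binary $m\times r$ matrix. Let $\Lambda$ range over $\Theta_\delta$ and $\Phi$ over all positive definite matrices.
\begin{itemize}
\item[(a)] If $\delta$ satisfies the exact counting rule, then variance identification holds generically.
\item[(b)] If $\delta$ violates the exact counting rule, then variance identification fails with positive measure. More precisely, for almost all $\Lambda\in\Theta_\delta$ and all $\Sigma_0$, it fails on a nonempty open set of matrices $\Phi$.
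\end{itemize}
\end{thm}

\subsection{The rule for a fixed loading matrix}

Theorem~\ref{thm:rule} is a consequence of a result in which $\Lambda$ need not be generic. Write $\U\subseteq\R^m$ for the column space of $\Lambda$. The support of a subspace $U$ is the set of coordinates that do not vanish identically on $U$, and $p(U)$ is its size. We write $x*y$ for the entrywise product of two vectors.

\begin{defn}[Independent products]
A subspace $V$ with basis $v_1,\ldots,v_d$ has \emph{independent products} if the $\binom{d+1}2$ vectors $v_i*v_j$, $i\le j$, are linearly independent. We denote by $d(U)$ the largest dimension of a subspace of $U$ with independent products.
\end{defn}

In terms of the basis matrix $\mathbf V$, the condition says that $A=0$ is the only symmetric matrix for which $\mathbf VA\mathbf V^\top$ has zero diagonal. It does not depend on the basis.

\begin{thm}\label{thm:fixed}
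Fix any $m\times r$ matrix $\Lambda$ of rank $r$. Variance identification holds generically in $\Phi$ if and only if every nonzero subspace $U\subseteq\U$ has one of the following properties:
\begin{itemize}
\item[(i)] $p(U)\ge L(\dim U)$;
\item[(ii)] $\dim U=3$, $p(U)=6$, and $U$ does not have independent products.
\end{itemize}
Otherwise, for all $\Sigma_0$, it fails on a nonempty open set of matrices $\Phi$.
\end{thm}

The theorem covers tied or known loadings as well as zeros. It can also be read within the basic factor model. Every ordered GLT matrix equals $B^\top C$, where $B$ is in reduced row echelon form and $C$ is lower triangular with positive diagonal \citep[proof of Theorem~2]{fhl}. Taking $\Lambda=B^\top$ and $\Phi=CC^\top$, Theorem~\ref{thm:fixed} decides for every $B$ whether the model is variance identified for almost all $C$.

\subsection{Verifying the rule in practice}

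The exact rule can be checked by inspecting the $2^r-1$ sets of columns, and this is needed only when the polynomial-time test of the 3579 rule fails. Unless $\mathrm P=\mathrm{NP}$, no exact test runs in polynomial time.

\begin{prop}\label{prop:np}
Deciding whether $\delta$ satisfies the exact counting rule is coNP-complete, even when the first $r$ rows of $\delta$ form the identity matrix.
\end{prop}

\section{Identification in overfitting factor models}\label{sec:efa}

In exploratory work the fitted model usually has more than $r$ factors. The next theorem says exactly how many can be added before solutions other than spurious ones appear.

\begin{thm}\label{thm:over}
Fix any $m\times r$ matrix $\Lambda$ of rank $r$, and let $s\ge1$.
\begin{itemize}
\item[(a)] $\VI(s)$ holds for all $\Phi$ and $\Sigma_0$ if and only if $\RD(r,s)$ holds. Both are equivalent to
\begin{equation}\label{eq:all}
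p(U)\ge 2\dim U+s\quad\text{for all nonzero subspaces }U\subseteq\U .
\end{equation}
\item[(b)] $\VI(s)$ holds generically in $\Phi$ if and only if
\begin{equation}\label{eq:gen}
p(U)\ge \dim U+d(U)+s\quad\text{for all nonzero subspaces }U\subseteq\U .
\end{equation}
Otherwise, for all $\Sigma_0$, it fails on a nonempty open set of matrices $\Phi$.
\item[(c)] The inequality in \eqref{eq:gen} holds for every $U$ with $p(U)\ge L_s(\dim U)$.
\end{itemize}
\end{thm}

Sufficiency of $\RD(r,s)$ in (a) is the classical result. Its converse explains why $\CR(r,s)$ is conservative: the rule protects against the worst factor covariance matrix. For a typical one, one of the two copies of $\dim U$ can be replaced by $d(U)$, which is less than $\sqrt{2p(U)}$.

\section{GLT structures with uncorrelated factors}\label{sec:glt}

We now fix $\Phi=I_r$. The pivot row $l_j$ of column $j$ is its first nonzero row, and $\delta$ is a GLT pattern if $l_1,\ldots,l_r$ exist and are distinct. The pattern is \emph{dense} if $\delta_{ij}=1$ for all $i\ge l_j$. Call a set $Q$ of columns \emph{filled} if $\delta_{l_i,j}=1$ for all $i,j\in Q$ with $l_j<l_i$. This restricts only the pivot rows of $Q$.

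\begin{thm}\label{thm:glt}
Let $\delta$ be a GLT pattern, let $\Lambda$ range over $\Theta_\delta$, and let $\Phi=I_r$ and $s\ge1$.
\begin{itemize}
\item[(a)] Suppose that every nonempty set $Q$ of columns either has $p(Q)\ge2|Q|+s$, or is filled and has $p(Q)\ge L_s(|Q|)$. Then $\VI(s)$ holds generically.
\item[(b)] Let $\delta$ be dense with $l_1<\cdots<l_r$. Then $\VI(s)$ holds generically if and only if
\begin{equation}\label{eq:piv}
l_j\le m+1-L_s(r-j+1),\qquad j=1,\ldots,r .
\end{equation}
Otherwise it fails with positive measure.
\end{itemize}
\end{thm}

The first alternative in (a) is $\CR(r,s)$, so (a) contains the identification rule of \citet{fhl}. For $s=1$, condition \eqref{eq:piv} is the exact version of their pivot condition $l_j\le m-2(r-j+1)$. If also $l_j=j$, we recover the theorem of \citet{btb}, and generic identification fails at equality in the Ledermann bound for all $r\ge3$. The first example of this failure, with $m=6$ and $r=3$, is due to \citet{ww}.

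\section{Illustrative examples}\label{sec:ex}

\paragraph{Three loadings per factor.} Take a simple graph, with one measurement for each vertex and one for each edge. Each edge carries a factor that loads on that edge and its two endpoints. A set $Q$ of edges covering $n$ vertices has $p(Q)=|Q|+n$. Hence the 3579 rule holds exactly for forests. For $|Q|\ge2$, the exact rule asks for $|Q|<\binom n2$; the exception never applies, since the edges of a triangle meet pairwise. With correlated factors, the model is therefore generically variance identified \emph{if and only if the graph has no triangle}. The complete bipartite graph $K_{b,b}$ gives $r=b^2$ factors on $m=b^2+2b$ measurements, whereas the 3579 rule requires $r<m/2$.

\paragraph{The exception.} Let one factor load on six measurements, a second on the first three, and a third on the last three. This pattern violates the 3579 rule and lies on the Ledermann bound. With correlated factors it is generically variance identified, although the $6\times3$ pattern without zeros is not.

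\paragraph{Uncorrelated factors.} Theorem~\ref{thm:rule} does not extend to all patterns when $\Phi=I_r$. The triangle is then generically identified \citep{hf}. In the other direction, let $m=9$, let column $j\le4$ have support $\{j,4+j,9\}$, and let column 5 have support $\{5,\ldots,9\}$. This GLT pattern satisfies the exact rule. Off the diagonal of $\Lambda\Lambda^\top$, a small change of $\Lambda_{95}$ affects only the pairs $\{4+j,9\}$. It can be offset by the three loadings in column $j$, whose three pairwise products can be varied independently. By uniqueness of the GLT representation \citep[Theorem~1]{fhl}, the diagonal of $\Lambda\Lambda^\top$ must have changed, so $\Sigma_0$ is not identified. Thus the word ``filled'' cannot be dropped from Theorem~\ref{thm:glt}(a).

\section{Concluding remarks}\label{sec:end}

With an unrestricted factor covariance matrix, generic variance identification is decided by counting nonzero rows, for every sparsity pattern. The 3579 rule decides the stronger requirement of identification at every factor covariance matrix. Two questions are not settled here. For uncorrelated factors our rule is exact for dense GLT patterns, but only sufficient for general sparse ones. For $s>1$ and general patterns, the exact criterion \eqref{eq:gen} involves the rank quantity $d(U)$, and we have not reduced it to a pure count.

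\begin{thebibliography}{99}
\bibitem[Anderson and Rubin(1956)]{ar} Anderson, T.~W. and H.~Rubin (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symposium}, Vol.~V, 111--150.
\bibitem[Bekker and ten Berge(1997)]{btb} Bekker, P.~A. and J.~M.~F. ten Berge (1997). Generic global identification in factor analysis. \emph{Linear Algebra Appl.} 264, 255--263.
\bibitem[Bochnak et~al.(1998)]{bcr} Bochnak, J., M.~Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem[Connelly(2005)]{con} Connelly, R. (2005). Generic global rigidity. \emph{Discrete Comput. Geom.} 33, 549--563.
\bibitem[Conti et~al.(2014)]{conti} Conti, G., S.~Fr\"uhwirth-Schnatter, J.~J. Heckman and R.~Piatek (2014). Bayesian exploratory factor analysis. \emph{J. Econometrics} 183, 31--57.
\bibitem[Drton et~al.(2023)]{dgps} Drton, M., A.~Grosdos, I.~Portakal and N.~Sturma (2023). Algebraic sparse factor analysis. arXiv:2312.14762.
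\bibitem[Drton et~al.(2025)]{slt} Drton, M., E.~Gross, D.~Kosta, A.~Leykin, A.~McCormack, S.~Sullivant and D.~Windisch (2025). Singular learning theory for factor analysis. arXiv:2511.15419.
\bibitem[Edmonds(1965)]{edm} Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards} 69B, 73--77.
\bibitem[Fr\"uhwirth-Schnatter et~al.(2023)]{fhl} Fr\"uhwirth-Schnatter, S., D.~Hosszejni and H.~F. Lopes (2023). When it counts -- Econometric identification of the basic factor model based on GLT structures. \emph{Econometrics} 11, 26. Numbering as in arXiv:2301.06354.
\bibitem[Hosszejni and Fr\"uhwirth-Schnatter(2022)]{hf} Hosszejni, D. and S.~Fr\"uhwirth-Schnatter (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.
\bibitem[Kaufmann and Pape(2025)]{kp} Kaufmann, S. and M.~Pape (2025). A geometric approach to factor model identification. Study Center Gerzensee, Working Paper 24.06R.
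\bibitem[Ledermann(1937)]{led} Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika} 2, 85--93.
\bibitem[Sato(1992)]{sato} Sato, M. (1992). A study of an identification problem and substitute use of principal component analysis in factor analysis. \emph{Hiroshima Math. J.} 22, 479--524.
\bibitem[Shapiro(1985)]{sha} Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. \emph{Linear Algebra Appl.} 70, 1--7.
\bibitem[Sturma et~al.(2025)]{skpd} Sturma, N., M.~Kranzlm\"uller, I.~Portakal and M.~Drton (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.
\bibitem[Tumura and Sato(1980)]{ts} Tumura, Y. and M.~Sato (1980). On the identification in factor analysis. \emph{TRU Mathematics} 16, 121--131.
\bibitem[Wilson and Worcester(1939)]{ww} Wilson, E.~B. and J.~Worcester (1939). The resolution of six tests into three general factors. \emph{Proc. Nat. Acad. Sci.} 25, 73--77.
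\end{thebibliography}

\appendix
\section{Proofs}\label{app}

For a subspace $E$ and an index set $S$, let $E_S$ consist of the vectors in $E$ that vanish outside $S$, and let $E|_S$ be the projection of $E$ onto the coordinates in $S$. The span of all $x*y$ with $x\in E$ and $y\in E'$ is denoted by $E*E'$. We put $X=\Lambda\Phi\Lambda^\top$.

We use the following standard facts about semialgebraic sets \citep{bcr}. A set of positive measure has interior points. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is continuously differentiable on a dense open subset. Images do not increase dimension, and the dimension of a set is at most that of its image plus the largest dimension of a fibre.

\paragraph{Properties of competing decompositions.} We sort decompositions by the support of $D=\Sigma_0-\Sigma$. For dense loadings this device appears in \citet{btb} and \citet{slt}.

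\begin{lem}\label{lem:rank}
Let $\rk\Lambda=r$ and let $D$ be diagonal, with nonzero entries in the positions $S$. Put $t=\dim\U_S$ and $V=D\ker(X+D)$. Then $V\subseteq\U_S$ and
\[
\rk(X+D)=r+|S|-t-\dim V .
\]
Moreover, $\VI(s)$ fails if and only if there is such a $D$ with $t\ge1$, $X+D\succeq0$, $\rk(X+D)\le r+s-1$ and $\Sigma_0-D\succ0$.
\end{lem}

\begin{proof}
If $(X+D)x=0$, then $Dx=-Xx\in\U_S$. The kernel of $D$ on $\ker(X+D)$ is $\ker X\cap\ker D=(\U+\R^S)^\perp$, which has dimension $m-r-|S|+t$. This gives the formula.

Decompositions of $\Omega$ correspond to diagonal $D$ with $X+D=\beta\beta^\top\succeq0$ and $\Sigma_0-D\succ0$. If $t\ge1$, then $|S|>\rk\beta-r$, which $\VI(s)$ forbids. If $t=0$, then $|S|=\rk\beta-r$ and $(\U^\perp)|_S=\R^S$. For $i\in S$, choose $x\in\U^\perp$ whose restriction to $S$ is the $i$th unit vector. Then $D_{ii}=x^\top(X+D)x\ge0$, so $D$ has the form that $\VI(s)$ requires.
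\end{proof}

We call $D$ a \emph{rival} if $t\ge1$, $X+D\succeq0$ and $\rk(X+D)\le r+s-1$. Every rival satisfies
\begin{equation}\label{eq:rival}
p(\U_S)\le|S|\le t+\dim V+s-1\le 2t+s-1 .
\end{equation}

\begin{lem}\label{lem:build}
Let $\rk\Lambda=r$, let $U\subseteq\U$ have dimension $q\ge1$, and put $p=p(U)$. Fix $\Sigma_0$.
\begin{itemize}
\item[(a)] If $p<2q+s$, then $\VI(s)$ fails for some $\Phi$.
\item[(b)] If $p<q+d(U)+s$, then $\VI(s)$ fails on a nonempty open set of matrices $\Phi$.
\end{itemize}
\end{lem}

\begin{proof}
After a change of basis of the factors, the first $q$ columns of $\Lambda$ span $U$. Let $F$ be the $p\times q$ matrix of the nonzero rows of these columns. We pad $p\times p$ matrices with zeros to size $m\times m$ where needed. Let $\Psi=\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}$ be the $q\times q$ Schur complement, with $\Psi=\Phi$ if $q=r$. Then $X-F\Psi F^\top$ is positive semidefinite of rank $r-q$.

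Let $W$ be a diagonal $p\times p$ matrix with $q$ positive and $p-q$ negative entries such that $H=F^\top WF\succ0$. These matrices form an open set. It is nonempty, because we can put large positive weights on $q$ independent rows of $F$. Put $N=FH^{-1}F^\top-W^{-1}$. Writing $x=F\xi+z$ with $F^\top Wz=0$, we get
\[
(Wx)^\top N(Wx)=-z^\top Wz .
\]
By Sylvester's law of inertia, the right side is positive for $z\ne0$. Hence $N\succeq0$ and $\rk N=p-q$. Suppose now that
\begin{equation}\label{eq:psi}
\Psi=(F^\top WF)^{-1}+K,\qquad K\succeq0,\quad \rk K=q-d ,
\end{equation}
and let $D=-W^{-1}$. Then $X+D=(X-F\Psi F^\top)+N+FKF^\top$ is positive semidefinite of rank at most $r+p-q-d$, and $t\ge q$. So $D$ is a rival if $p<q+d+s$. Multiplying $\Phi$ and $D$ by a small positive constant ensures $\Sigma_0-D\succ0$. The choice $d=q$ proves (a).

For (b), let $d=d(U)$, and choose a $d$-dimensional $J\subseteq\R^q$ such that $FJ$ has independent products. Fix $W$ and take $K$ with kernel $HJ$. We claim that the map $(W,K)\mapsto\Psi$ in \eqref{eq:psi} is a submersion at this point. The tangent directions of $K$ are all quadratic forms that vanish on $\ker K$. A diagonal direction $\dot W$ contributes the form $-H^{-1}F^\top\dot WFH^{-1}$. Its value at $H\xi$, $\xi\in J$, is $-\sum_i\dot W_{ii}(F\xi)_i^2$. Since $FJ$ has independent products, every quadratic form on $\ker K$ arises in this way. This proves the claim.

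Consequently, all $\Psi$ in some nonempty open set of positive definite matrices have the form \eqref{eq:psi} with $W^{-1}$ bounded. The corresponding matrices $\Phi$ form a nonempty open set, and a single rescaling gives $\Sigma_0-D\succ0$ throughout.
\end{proof}

The next lemma differentiates along a family of second solutions, as is done with stress matrices in rigidity theory \citep{con}. Call a symmetric matrix $\omega$ a \emph{stress} of the rival $D$ if $(X+D)\omega=0$ and $\omega_{ii}=0$ for all $i\in S$. Every stress satisfies $X\omega=-D\omega$, and hence $X\omega X=D\omega D$.

\begin{lem}\label{lem:stress}
\begin{itemize}
\item[(a)] Let $(\Lambda,\Phi)$ depend polynomially on a parameter $\theta$ in an open semialgebraic set, with $\rk\Lambda=r$ throughout. Suppose that $\VI(s)$ does not hold generically in $\theta$. Then at some $\theta$ there is a rival whose stresses satisfy $\tr(\omega\dot X)=0$ for all directional derivatives $\dot X$.
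\item[(b)] If $D\omega D=0$ for every stress of a rival $D$, then $V=D\ker(X+D)$ has independent products.
\end{itemize}
\end{lem}

\begin{proof}
(a) The pairs $(\theta,D)$ with $D$ a rival form a semialgebraic set, and its projection to $\theta$ has positive measure. So on some open set we can choose a continuously differentiable rival $D(\theta)$ for which $S$ and $\rk(X+D)$ are constant. Each $x\in\ker(X+D)$ then extends to a differentiable family of kernel vectors. Differentiating $(X+D)x=0$ gives $x^\top(\dot X+\dot D)x=0$. A stress is a linear combination of such matrices $xx^\top$, so $\tr(\omega\dot X)=-\tr(\omega\dot D)$. This is zero because $\dot D$ is diagonal and supported on $S$.

(b) Choose $Z$ with columns in $\ker(X+D)$ such that $DZ$ is a basis matrix of $V$. If $A$ is symmetric and $DZAZ^\top D$ has zero diagonal, then $ZAZ^\top$ is a stress. Hence $DZAZ^\top D=0$, and so $A=0$.
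\end{proof}

\paragraph{Proof of Theorem~\ref{thm:over}.}
(a) Condition \eqref{eq:all} excludes rivals by \eqref{eq:rival}, and it is necessary by Lemma~\ref{lem:build}(a). By the base packing theorem of \citet{edm}, a finite family of vectors contains two disjoint bases of $\R^r$ if and only if, for every subspace of codimension $q$, at least $2q$ of the vectors lie outside it. Apply this to the rows of $\Lambda$ that remain after $s$ rows are deleted. The condition becomes that the support of each $U\subseteq\U$ retains at least $2\dim U$ rows. This holds for all deletions exactly when \eqref{eq:all} holds.

(b) If \eqref{eq:gen} fails, apply Lemma~\ref{lem:build}(b). Conversely, suppose that $\VI(s)$ does not hold generically, and apply Lemma~\ref{lem:stress}(a) with $\theta=\Phi$. Since $\dot X=\Lambda\dot\Phi\Lambda^\top$ for an arbitrary symmetric $\dot\Phi$, every stress has $\Lambda^\top\omega\Lambda=0$. Thus $D\omega D=X\omega X=0$. By Lemma~\ref{lem:stress}(b), $\dim V\le d(\U_S)$. Now \eqref{eq:rival} shows that $\U_S$ violates \eqref{eq:gen}.

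(c) For integers $0\le d\le q$ we have
\begin{equation}\label{eq:num}
\binom{d+1}2\le p\le q+d+s-1\quad\Longrightarrow\quad p<L_s(q),
\end{equation}
because the premise gives $\binom d2\le q+s-1$, that is, $d\le h(q+s-1)$. The first inequality of the premise always holds for $d=d(U)$ and $p=p(U)$. This proves (c). \qed

\paragraph{Subspaces with independent products.} The following lemma is the main step towards necessity. It shows that no further exceptions occur at the Ledermann bound.

\begin{lem}\label{lem:key}
Let $n\ge4$ and $p=\binom{n+1}2$. Let $U\subseteq\R^p$ have dimension $p-n$, and put $C=U^\perp$ and $\gamma(Z)=\dim C|_Z$. Suppose that
\begin{equation}\label{eq:flat}
|Z|\le\binom{\gamma(Z)+1}2\quad\text{for all }Z\subseteq\{1,\ldots,p\}.
\end{equation}
Then $U$ contains an $n$-dimensional subspace with independent products.
\end{lem}

\begin{proof}
Suppose not. We show that a general $n$-dimensional $V\subseteq U$ then contains a subspace that a rescaling of the coordinates maps into $C$. A dimension count shows that too few $V$ have this property.

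\emph{Step 1: zeros of a general subspace.} For an index set $T$, put $k(T)=\dim C_T=n-\gamma(T^c)$ and $\rho(T)=\dim U|_T$. The spaces $U|_T$ and $C_T$ are orthogonal complements in $\R^T$, so $|T|=\rho(T)+k(T)$. Applying \eqref{eq:flat} to $T^c$ gives
\begin{equation}\label{eq:f}
\rho(T)\ge f(k(T)),\qquad f(k)=\tfrac12k(2n-1-k).
\end{equation}
The function $f$ is concave, and it is nondecreasing on $\{0,\ldots,n\}$, with $f(1)=n-1$ and $f(2)=2n-3$.

Let $\mathcal G$ be the set of $n$-dimensional $V\subseteq U$ for which $\dim(V*V)$ is maximal and $\dim V|_T=\min\{n,\rho(T)\}$ for all $T$. It is a nonempty Zariski open subset of the Grassmannian. If a subspace of $V\in\mathcal G$ of dimension $b\ge1$ vanishes on $Z$, then $\rho(Z)\le n-b$. By \eqref{eq:f},
\begin{equation}\label{eq:zeros}
|Z|\le n\ \text{ if }b=1,\qquad C_Z=0\text{ and }|Z|\le n-b\ \text{ if }b\ge2 .
\end{equation}

\emph{Step 2: differentiation.} Let $V\in\mathcal G$ have basis matrix $\mathbf V$. The map $A\mapsto\operatorname{diag}(\mathbf VA\mathbf V^\top)$ on symmetric matrices is a singular linear map between spaces of dimension $p$. Choose $A\ne0$ in its kernel and $w\ne0$ orthogonal to its image $V*V$. The rank of this map is locally constant, so $A$ extends to a differentiable family of kernel elements as $V$ moves. Differentiate and pair with $w$. The term containing $\dot A$ drops out, and we obtain
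\[
\sum_i w_i\,(\mathbf VA\dot{\mathbf V}^\top)_{ii}=0\quad\text{for all }\dot{\mathbf V}\text{ with columns in }U .
\]
Let $V_0\subseteq V$ be the column space of $\mathbf VA$, let $a=\dim V_0=\rk A$, and let $T$ be the support of $w$. Write $k=k(T)$ and $\rho=\rho(T)$. The last display says that
\[
E:=w*V_0\subseteq C_T .
\]

We claim that $a\ge3$. In a suitable basis $x_1,\ldots,x_a$ of $V_0$, the relation given by $A$ reads $\sum_j\pm x_j*x_j=0$, and both signs must occur. If $a=2$, then the nonzero vectors $x_1+x_2$ and $x_1-x_2$ have disjoint supports. By \eqref{eq:zeros} this gives $p\le2n$, which is false for $n\ge4$.

Next, $\rho>k$. For $k=0$ this holds because $T\neq\emptyset$, and for $k\ge1$ we have $f(k)\ge k(n-1)/2>k$. Therefore $w*U\not\subseteq C_T$. In other words,
\begin{equation}\label{eq:form}
\text{the quadratic form }\textstyle\sum_i w_ix_i^2\text{ does not vanish identically on }U|_T .
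\end{equation}
The same holds for every vector $w$ with support $T$. Our form does vanish on $V|_T$, so $V|_T\ne U|_T$. By the definition of $\mathcal G$, it follows that $\rho>n$ and that restriction to $T$ is injective on $V$. Thus $\dim E=a$ and $3\le a\le k\le n$.

\emph{Step 3: a lower bound for $e=\dim(E*C_T)$.} Choose $c\in E$ with the same support as $E$. Its zeros in $T$ are common zeros of $V_0$. By \eqref{eq:zeros}, no nonzero vector of $C$ is supported on these zeros. So multiplication by $c$ is injective on $C_T$, and $e\ge k$.

For $(n,k,a)=(4,4,3)$ we need the stronger bound $e\ge6$. Here \eqref{eq:f} shows that $T$ contains all ten coordinates. Starting from $E_3=E$, obtain subspaces $E_2\supset E_1$ of dimensions two and one by setting one further coordinate to zero each time. Let $Z_b$ be the set of common zeros of $E_b$. Then $Z_3\subsetneq Z_2\subsetneq Z_1$, and \eqref{eq:zeros} gives $|Z_3|\le1$ and $|Z_1|\le4$. Choose $c_b\in E_b$ with zero set $Z_b$. The space $c_1*C$ vanishes on $Z_1$, and $c_2*C$ vanishes on $Z_2$. Restricting $c_2*C$ to $Z_1$ and $c_3*C$ to $Z_2$ therefore yields
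\[
e\ge\gamma(Z_1^c)+\gamma(Z_1\setminus Z_2)+\gamma(Z_2\setminus Z_3).
\]
By \eqref{eq:flat}, sets with at least $1,2,4,7$ elements have $\gamma\ge1,2,3,4$, respectively. If $|Z_1|\le3$, then $e\ge4+1+1$. If $|Z_1|=4$, then $|Z_1\setminus Z_3|\ge3$, and so $e\ge3+2+1$.

\emph{Step 4: counting dimensions.} There are finitely many triples $(T,a,e)$. For one of them, the spaces $V\in\mathcal G$ that admit it form a semialgebraic set of full dimension. The map $V\mapsto V|_T$ is a submersion, so their restrictions form a set of dimension $n(\rho-n)$ in the Grassmannian of $U|_T$. Each of these restrictions is obtained from the following three choices.
\begin{enumerate}
\item Choose an $a$-dimensional $E\subseteq C_T$ with $\dim(E*C_T)=e$. This takes at most $a(k-a)$ parameters.
\item Choose $y=(1/w_i)_{i\in T}$ up to scale. Since $y*E=V_0|_T\subseteq U|_T$, the vector $y$ is orthogonal to $E*C_T$. This takes at most $\rho+k-e-1$ parameters.
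\item Choose an $n$-dimensional space between $y*E$ and $U|_T$ on which $\sum_iw_ix_i^2$ vanishes. All the $n$-dimensional spaces in between form a Grassmannian of dimension $(n-a)(\rho-n)$. If $a<n$, they cover $U|_T$. By \eqref{eq:form}, the vanishing condition then defines a proper algebraic subset, which has smaller dimension.
\end{enumerate}
Put $\varepsilon=1$ if $a<n$, and $\varepsilon=0$ otherwise. We conclude that
\[
n(\rho-n)\le a(k-a)+(\rho+k-e-1)+(n-a)(\rho-n)-\varepsilon .
\]
Together with \eqref{eq:f}, this gives
\begin{equation}\label{eq:contra}
\varphi(k)+(e-k)+\varepsilon<0,\qquad\text{where }\varphi(k)=(a-1)f(k)-a(n+k-a).
\end{equation}

\emph{Step 5: the contradiction.} The function $\varphi$ is concave, so $\varphi(k)\ge\min\{\varphi(a),\varphi(n)\}$. Since $(a-1)(2n-1-a)$ increases with $a$ on $[3,n]$,
\[
\varphi(a)=a\left[\tfrac12(a-1)(2n-1-a)-n\right]\ge a(n-4)\ge0 .
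\]
Further, $\varphi(n)=(a-1)\binom n2-a(2n-a)$. If $a\ge4$, this is at least $3\binom n2-n^2>0$. If $a=3$, then $\varepsilon=1$ and $\varphi(n)=n^2-7n+9$, which is at least $-1$ for $n\ge5$. As $e\ge k$, these cases contradict \eqref{eq:contra}. There remains $a=3$, $n=4$. Then either $k=3$ and $\varphi(k)=0$, or $k=4$, $\varphi(k)=-3$ and $(e-k)+\varepsilon\ge3$ by Step~3. Both contradict \eqref{eq:contra}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fixed}.}
A subspace with property (i) satisfies the inequality in \eqref{eq:gen} for $s=1$, by Theorem~\ref{thm:over}(c). So does a subspace with property (ii), since it has $d(U)\le2$. This proves sufficiency.

For necessity, let $U$ be a nonzero subspace of smallest dimension $q$ that has neither property. Discard the coordinates outside its support, and put $p=p(U)$ and $n=p-q$. By Theorem~\ref{thm:over}(b), it suffices to show that $d(U)\ge n$. If $q=1$, then $n\le1=d(U)$.

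Let $q\ge2$. Since (i) fails, $\binom n2\le q$. Consider a proper nonzero subspace $U'\subset U$, with $q'=\dim U'$ and $n'=p(U')-q'$. By minimality it has property (i) or (ii), so
\begin{equation}\label{eq:min}
q'\le\binom{n'}2,\quad\text{with equality only if }(q',n')=(1,2)\text{ or }(3,3).
\end{equation}
Setting one coordinate to zero gives such a subspace with $q'=q-1$ and $n'\le n$. Hence $q-1\le\binom{n'}2\le\binom n2\le q$. Either $\binom n2=q$ with $n\ge3$, or $(q,n)$ equals $(2,2)$ or $(4,3)$. Let $F$ be a basis matrix of $U$. We distinguish four cases.

\emph{Case $(q,n)=(2,2)$.} By \eqref{eq:min}, a nonzero vector of $U$ has at most one zero. So the four rows of $F$ are pairwise non-proportional. No nonzero binary quadratic form vanishes on all of them, and $d(U)=2$.

\emph{Case $(q,n)=(3,3)$.} Here $d(U)=3$ because (ii) fails.

\emph{Case $(q,n)=(4,3)$.} By \eqref{eq:min}, subspaces of $U$ of dimension one and two have supports of size at least three and five, respectively. Thus every hyperplane of $\R^4$ misses at least three of the seven rows of $F$, and any three rows are independent. Take three rows, spanning a hyperplane $H_1$, and three rows outside $H_1$, spanning a hyperplane $H_2$. Choose $o\in H_1\setminus H_2$ outside the span of any two of the first three rows.

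In the projective plane of $\R^4/\R o$, the first three rows become distinct points of a line. The other three become non-collinear points off that line. A conic through the first three points contains the line, and its residual line cannot contain the other three. So no conic contains all six points. This means that $\{F\xi:\xi\perp o\}$ has independent products, and $d(U)\ge3$.

\emph{Case $q=\binom n2$ with $n\ge4$.} We verify \eqref{eq:flat}. We have $|Z|=\gamma(Z)+\dim U_Z$, so $p(U_Z)-\dim U_Z\le\gamma(Z)$. Hence $\dim U_Z\le\binom{\gamma(Z)}2$. This follows from \eqref{eq:min} if $U_Z$ is proper and nonzero, and it is immediate otherwise. Adding $\gamma(Z)$ gives \eqref{eq:flat}. Lemma~\ref{lem:key} now yields $d(U)\ge n$. \qed

\paragraph{From subspaces to sets of columns.} Call $\Lambda\in\Theta_\delta$ \emph{general} if every minor that does not vanish identically on $\Theta_\delta$ is nonzero at $\Lambda$. The general matrices form a Zariski open set of full measure. By K\H{o}nig's theorem, the rank of any submatrix of a general $\Lambda$ is the least number of rows and columns that cover its nonzero entries. In particular, $\rk\Lambda=r$ if and only if $p(Q)\ge|Q|$ for all $Q$.

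\begin{lem}\label{lem:konig}
Let $\Lambda\in\Theta_\delta$ be general of rank $r$, and let $t=\dim\U_S\ge1$. Then there is a set $Q$ of at least $t$ columns whose span contains $\U_S$ and which satisfies $p(Q)-|Q|\le|S|-t$.
\end{lem}

\begin{proof}
The rows outside $S$ have rank $r-t$. Their nonzero entries are therefore covered by $j$ rows and $r-t-j$ columns, for some $j\ge0$. Let $Q$ consist of the other $t+j$ columns. These vanish outside $S$ and the $j$ rows, so $p(Q)\le|S|+j$. The vectors in their span that vanish on the $j$ rows form a subspace of $\U_S$ of dimension at least $t$. This subspace is all of $\U_S$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rule}.}
(a) Let $\Lambda$ be general. The rule implies $\rk\Lambda=r$. Suppose that $U\subseteq\U$ has dimension $q\ge1$ and support $S$ with $|S|<L(q)$. Lemma~\ref{lem:konig} gives a set $Q$ whose span contains $U$ and for which
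\[
p(Q)-|Q|\le|S|-q<L(q)-q\le L(|Q|)-|Q| .
\]
By the rule, $Q$ is a triple with six nonzero rows and two disjoint columns. The display then gives $L(q)-q>3$, so $q\ge3$. Hence $U$ is the span of $Q$. The product of the two disjoint columns is zero, so $U$ has property (ii) of Theorem~\ref{thm:fixed}. That theorem and Fubini's theorem prove (a).

(b) If the general rank is less than $r$, a spurious column can always be added and identification fails everywhere. Otherwise let $Q$ be a smallest set that violates the rule, and let $U$ be its span for a general $\Lambda$. Then $\dim U=|Q|$ and $p(U)=p(Q)<L(|Q|)$. By Theorem~\ref{thm:fixed}, it remains to treat the case $|Q|=3$, $p(Q)=6$. We show that $U$ then has independent products for almost all $\Lambda$.

In this case any two columns of $Q$ overlap. By minimality, each column has at least three nonzero rows and each pair has at least five. So, within $Q$, at most one of the six rows is supported on a given column, and at most three are supported within a given pair. We match the six rows to the six subsets of $Q$ of size one or two, so that each row is nonzero on its subset. To check Hall's condition, take a set of rows and let $b$ be the number of pairs available to them.
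\begin{itemize}
\item If $b=0$, the rows are supported on distinct single columns.
\item If $b=1$, at most three of the rows lie within that pair, which provides three subsets. At most one further row lies on the third column, which provides its own subset.
\item If $b=2$, five subsets are available. There are at most five rows, because some row contains the third pair.
\item If $b=3$, all six subsets are available.
\end{itemize}
So the matching exists. Setting each row equal to the indicator vector of its subset gives the rows $e_j$ and $e_j+e_k$, on which no nonzero quadratic form vanishes. The determinant expressing independence of the products is thus a nonzero polynomial on $\Theta_\delta$. \qed

\paragraph{Proof of Proposition~\ref{prop:np}.}
A violating set $Q$ is a certificate, so the problem is in coNP. We reduce from the problem of deciding whether a graph has a clique of size $\kappa$. By adding vertices adjacent to all others, we may assume that $\kappa=\binom c2$ with $c\ge4$. Create $c+1$ columns for each vertex and one column for each edge. Give each column a private row, and put these rows first. Add $c$ rows of ones. Finally, add one row per vertex, with ones in the columns of that vertex and of its edges.

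Suppose that a nonempty set $Q$ meets exactly the vertex rows in $B$, where $|B|=b$. Then $p(Q)-|Q|=b+c\ge5$, so $Q$ violates the rule if and only if $|Q|\ge\binom{b+c}2=\kappa+cb+\binom b2$. The largest such $Q$ has $(c+1)b+\binom b2-\nu(B)$ columns, where $\nu(B)$ counts the non-adjacent pairs in $B$. So the rule fails if and only if $|B|-\nu(B)\ge\kappa$ for some $B$. The maximum of $|B|-\nu(B)$ is the clique number, since deleting one vertex from each non-adjacent pair leaves a clique. \qed

\paragraph{Proof of Theorem~\ref{thm:glt}.}
(a) Suppose that $\VI(s)$ does not hold generically. Apply Lemma~\ref{lem:stress}(a), with $\theta=\Lambda$ ranging over the general matrices. For the resulting rival, take $Q$ from Lemma~\ref{lem:konig}. By \eqref{eq:rival},
\[
p(Q)\le|Q|+|S|-t\le|Q|+t+s-1<2|Q|+s .
\]
Hence $Q$ is filled and $p(Q)\ge L_s(|Q|)$.

Let $\omega$ be a stress, and put $M=\Lambda^\top\omega\Lambda$. Since $\tr(\omega\dot X)=2\tr(\dot\Lambda^\top\omega\Lambda)=0$ for all $\dot\Lambda\in\Theta_\delta$, the matrix $\omega\Lambda$ vanishes wherever $\delta_{ij}=1$. So does $\Lambda M=X\omega\Lambda=-D\omega\Lambda$. The columns of $\Lambda M\Lambda^\top=D\omega D$ lie in $\U_S$, and hence in the span of $Q$. As $\Lambda$ has full column rank, $M$ vanishes outside its $Q\times Q$ block $M_Q$.

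Order $Q$ by pivot rows, and let $P$ be the submatrix of $\Lambda$ formed by these columns and their pivot rows. It is lower triangular and invertible. Because $Q$ is filled, $PM_Q$ is strictly upper triangular. Then $PM_QP^\top$ is both strictly upper triangular and symmetric, so $M=0$ and $D\omega D=0$. By Lemma~\ref{lem:stress}(b), $V$ has independent products. Now \eqref{eq:rival} and \eqref{eq:num} give $|S|<L_s(t)$. Therefore $p(Q)<L_s(t)+|Q|-t\le L_s(|Q|)$, a contradiction.

(b) The last $q$ columns have $p_q=m+1-l_{r-q+1}$ nonzero rows, and any $q$ columns have at least that many. Condition \eqref{eq:piv} says that $p_q\ge L_s(q)$ for all $q$. Every set of columns is filled, so sufficiency follows from (a).

For necessity, take the smallest $q$ with $p_q<L_s(q)$. Let $U$ be the span of the last $q$ columns, and put $d=p_q-q-s+1$. We claim that $d(U)\ge d$ for almost all $\Lambda$. This is clear if $d\le1$. Otherwise, the definition of $L_s$ gives $d\le q$ and $\binom{d+1}2\le p_q$. For $1\le a<q$, minimality gives $p_{q-a}\ge L_s(q-a)\ge L_s(q)-2a$, and so
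\[
p_q-p_{q-a}\le2a-1\le\binom{a+1}2 .
\]
Thus, in the $p_q\times q$ block of nonzero rows, column $a+1$ is unrestricted below row $\binom{a+1}2$. We may therefore choose the first $d$ columns of this block so that their first $\binom{d+1}2$ rows are
\[
e_1;\quad e_2,\ e_1+e_2;\quad e_3,\ e_1+e_3,\ e_2+e_3;\quad\ldots
\]
These columns have independent products. This is a Zariski open condition, so the claim follows.

Fix $\Sigma_0$. By Lemma~\ref{lem:build}(b) and Fubini's theorem, there is a $\Phi$ for which $\VI(s)$ fails on a set of $\Lambda\in\Theta_\delta$ of positive measure. Write $\Phi=RR^\top$ with $R$ lower triangular. Since $\delta$ is dense, $\Lambda\mapsto\Lambda R$ is a linear automorphism of $\Theta_\delta$. The triples $(\Lambda,\Phi,\Sigma_0)$ and $(\Lambda R,I_r,\Sigma_0)$ give the same decomposition of $\Omega$. Hence $\VI(s)$ fails with positive measure for $\Phi=I_r$ as well. \qed

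\end{document}
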